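# Moment Propagation of Stochastic Polynomial Systems with Smoothing Noise on Compact Sets: A $2^{O(\sqrt b)}$ Algorithm for $b$ Bits, Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the moments of a discrete-time stochastic polynomial system to a prescribed accuracy. We consider systems of fixed dimension and degree that stay in a compact set and have smoothing noise: the law after a fixed number of steps is a Hölder function of the initial state, in total variation. Nondegenerate uniform noise is an example. We replace the truncation of the Carleman linearization by a multilevel closure. Using initial moments of order at most $N$, it achieves error $\exp(-c\log^2N)$ uniformly in time, without any contraction assumption. For efficiently computable system data, it gives $b$ bits of a moment in time $2^{O(\sqrt b)}$, up to factors polynomial in the horizon and the input length. We then prove three lower bounds. In the worst case, no method based on these moments has a better order of convergence. For the stochastic logistic map with a step density given as input, the problem is #P-hard, and the Exponential Time Hypothesis (ETH) excludes time $2^{o(\sqrt b)}$. For one fixed system with uniform noise, it is still #P-hard, and ETH excludes time $2^{o(\sqrt b/\log b)}$.

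## 1. Introduction

A planner that must guarantee safety under uncertainty needs reliable predictions of the distribution of future states. For linear dynamics with Gaussian noise, the mean and covariance obey a small linear recursion. For nonlinear dynamics, the usual substitute is Monte Carlo simulation. It needs about $4^b$ samples for an error of $2^{-b}$, and its answer holds only with some confidence.

Pruekprasert et al. (2020) proposed to retain the linear recursion for stochastic polynomial systems by truncating their Carleman linearization. For a system of degree $d$, their method gives the $j$th moment at time $t$ exactly if the truncation limit is at least $jd^t$. Below this limit the approximation may deteriorate quickly, and their error bounds again involve order $jd^t$. The same is true of the extended version (Pruekprasert et al., 2024). Can this exponential cost be avoided, and how much can a method with guarantees gain over sampling?

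In this paper, we answer both questions for systems of fixed dimension and degree that have a compact invariant set and smoothing noise (Assumptions 1 and 2). The dynamics may be chaotic and may have several attractors. We construct a linear recursion on the moments of order at most $N$ that yields estimates with error $\exp(-c\log^2N)$ at all times (Theorem 6). When the system data are efficiently computable, accuracy $\varepsilon=2^{-b}$ costs
$$2^{O(\sqrt b)}=\exp O\big(\sqrt{\log(1/\varepsilon)}\big),$$
up to factors polynomial in the horizon and the input length (Theorem 8). This grows more slowly than every power of $1/\varepsilon$.

We then show through three examples that the square root is inherent in the problem.

- For a stochastic Chebyshev map, no method that uses only these initial moments beats our error bound, even in the leading constant of the exponent (Proposition 9).
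- For the stochastic logistic map, with a step density for the growth rate given as input, computing the mean is #P-hard. Under ETH, the exponent $\sqrt b$ is optimal (Theorem 11).
- There is one fixed system, driven by a die and by uniform variables, whose mean is #P-hard as a function of the initial state. Under ETH, the exponent is optimal for it up to a factor $\log b$ (Theorem 13).

Error bounds for truncated Carleman linearization are mostly known for deterministic systems, over short horizons or under contraction (Forets and Pouly, 2017; Boreale and Collodi, 2026). Moments close exactly for special dependency structures (Moosbrugger et al., 2022). The closest complexity results are those of Braverman et al. (2012), who compute invariant measures of noisy maps in time $2^{O(b)}$ for uniform noise and in time polynomial in $b$ for Gaussian noise. Braverman et al. (2015) give tight space bounds in the Gaussian case and ask how such bounds depend on the noise; see also Galatolo et al. (2025) for Fourier methods with Gaussian noise. For moments of polynomial systems, we place uniform noise between the two time bounds, strictly so under ETH.

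Several of our tools are classical. Decay like $\exp(-c\log^2N)$ is familiar from infinite convolutions (Jessen and Wintner, 1935) and the pantograph equation (Kato and McLeod, 1971). Hardness of integration through knapsack counting is due to Dyer and Frieze (1988), and reductions by interpolation to Valiant (1979). Checking a computation by comparing strings encoded by integer matrices follows Paterson (1970).

Section 2 describes the systems and their moment equations. Section 3 presents the closure, its error and its cost. Section 4 contains the three examples, and Section 5 concludes.

**Notations.** We write $x^{[i]}$ for the $i$th Kronecker power, $x^\beta$ for a monomial, and $|x|$ for the Euclidean norm. The space of polynomials of total degree at most $N$ is $\mathcal P_N$. The supremum norm on the state space $K$, and the induced operator norm, are denoted by $\|\cdot\|$.

## 2. Carleman Linearization with Smoothing Noise

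In this section, we write the moment equations in operator form and state the condition on the noise.

### 2.1 Systems and Moment Equations

We consider the system
$$x(t+1)=f_t(x(t)),\qquad f_t(x)=\sum_{i=0}^{d}F_i(t)x^{[i]},\qquad x(0)=x_0,\tag{1}$$
where $x(t)\in\mathbb R^n$ and $d\ge2$.

**Assumption 1.** The tuples $(F_0(t),\dots,F_d(t))$ are independent and identically distributed, have finite moments of all orders, and are independent of $x_0$. There is a compact set $K\subseteq[-1,1]^n$ such that $x_0\in K$ and $f_t(K)\subseteq K$ almost surely.

Let $(Pg)(x)=\mathbb E[g(f_0(x))]$, so that $\mathbb E[g(x(t))]=\mathbb E[(P^tg)(x_0)]$. The operator $P$ acts on polynomials and on bounded Borel functions on $K$, compatibly with restriction. Its matrix on monomials is the expected Carleman linearization. We have
$$\|P\|=1,\qquad P\,\mathcal P_N\subseteq\mathcal P_{dN}.\tag{2}$$
The inclusion is the reason for the exactness result of Pruekprasert et al. (2020).

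### 2.2 Smoothing Noise

**Assumption 2.** There are $m\ge1$, $\alpha\in(0,1]$ and $L>0$ such that
$$|P^mg(x)-P^mg(x')|\le L\,\|g\|\,|x-x'|^\alpha$$
for all $x,x'\in K$ and all bounded Borel functions $g$.

This holds with $m=\alpha=1$ if (1) contains an independent additive noise whose density has bounded variation, such as uniform noise on a box. Noise that enters through fewer channels is covered by a rank condition. The proof is a standard integration by parts; compare Bogachev et al. (2018).

**Proposition 3.** *Under Assumption 1, let $f_t(x)=\Phi(x,w(t))$, where $\Phi$ is polynomial and the $w(t)$ are independent and uniform on a cube. Let $\Phi_m(x,w)$ be the $m$-step map. If for every $x\in K$ the matrix $B=\partial\Phi_m/\partial w$ has rank $n$ for some $w$, then Assumption 2 holds.*

**Proof.** Let $\Delta=\det BB^\top$, a polynomial of degree at most $q\ge1$ in $w$. On a bounded neighborhood of $K$, its maximum over the noise cube is bounded below by a positive constant. There, the Remez inequality (Brudnyi and Ganzburg, 1973) gives $\mathbb P(\Delta\le2\delta)\le C\delta^{1/q}$.

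It suffices to treat $g\in C^1(\mathbb R^n)$ with $|g|\le1$, and points so close that the segment $x+s(x'-x)$, $0\le s\le1$, lies in this neighborhood. For $\delta\le1$, let $\chi=\psi(\Delta/\delta)$, where $\psi$ increases smoothly from $0$ to $1$ on $[1,2]$. With $V=\chi B^\top(BB^\top)^{-1}\partial_s\Phi_m$,
$$\partial_s\!\int\chi\,g(\Phi_m)\,dw=\int(\partial_s\chi)\,g(\Phi_m)\,dw+\int V\cdot\nabla_w[g(\Phi_m)]\,dw .$$
Each of $\partial_s\chi$, $V$ and $\operatorname{div}_wV$ is $O(\delta^{-2}|x-x'|)$. The divergence theorem therefore gives
$$|P^mg(x)-P^mg(x')|\le C'\big(\delta^{1/q}+\delta^{-2}|x-x'|\big).$$
Taking $\delta=|x-x'|^{q/(2q+1)}$ yields $\alpha=1/(2q+1)$. ∎

## 3. Moment Approximation through Multilevel Closure

Assumptions 1 and 2 hold throughout this section. After $m$ steps, any bounded function has a polynomial approximation with small relative error. We propagate the polynomial part exactly and approximate only the remainder again, so that the relative errors multiply.

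### 3.1 Approximate Moments and the Closed System

We need a version of Jackson's approximation operator that uses only values on $K$.

**Lemma 4.** *For every $M\ge1$ there is an operator $J_Mh=\sum_\nu h(z_\nu)\varphi_\nu$, with $(4M)^n$ points $z_\nu\in K$ and polynomials $\varphi_\nu\in\mathcal P_{2nM}$, such that*
$$\|(I-J_M)P^m\|\le c_0M^{-\alpha},\qquad c_0=L(6\sqrt n)^\alpha .$$

**Proof.** Let $\theta_l=\pi l/(2M)$ for $0\le l<4M$, and
$$\kappa(\theta)=\frac{3}{4M^2(2M^2+1)}\left(\frac{\sin(M\theta/2)}{\sin(\theta/2)}\right)^4 .$$
The square and the fourth power of the quotient are trigonometric polynomials of degree less than $2M$, with means $M$ and $M(2M^2+1)/3$. Averaging over the points $\theta-\theta_l$ is exact for both. Hence
$$\sum_l\kappa(\theta-\theta_l)=1,\qquad\sum_l\kappa(\theta-\theta_l)\sin^2\frac{\theta-\theta_l}{2}\le\frac{3}{2M^2}.$$
Define nonnegative polynomials by $\varphi_l(\cos\theta)=\frac12[\kappa(\theta-\theta_l)+\kappa(\theta+\theta_l)]$. On $[-1,1]$ they sum to one and satisfy $\sum_l\varphi_l(x)(x-\cos\theta_l)^2\le6/M^2$.

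Let $\varphi_\nu$ be their $n$-fold tensor products and $c_\nu=(\cos\theta_{\nu_i})_{i\le n}$. Choose $z_\nu\in K$ with $|z_\nu-c_\nu|\le\operatorname{dist}(c_\nu,K)+1/M$. For $x\in K$ we have $|x-z_\nu|\le2|x-c_\nu|+1/M$, so
$$\sum_\nu\varphi_\nu(x)|x-z_\nu|\le\frac{2\sqrt{6n}+1}{M}\le\frac{6\sqrt n}{M}.$$
Assumption 2 and Jensen's inequality finish the proof. ∎

Let $D=d^m$. We define remainders $R_i$ and closed operators $Q_i$ by
$$R_0=I,\qquad R_i=(I-J_{D^i})P^mR_{i-1},\qquad Q_i=P^{mi}-R_i .\tag{3}$$

**Proposition 5.** *The range of $Q_k$ lies in $\mathcal P_{2nD^k}$, and*
$$\|P^{mk}-Q_k\|\le\delta_k\triangleq c_0^{\,k}\,D^{-\alpha k(k+1)/2}.$$

**Proof.** By (3), $Q_0=0$ and $Q_i=P^mQ_{i-1}+J_{D^i}P^mR_{i-1}$. The first claim follows from (2) by induction. Lemma 4 gives $\|R_i\|\le c_0D^{-\alpha i}\|R_{i-1}\|$, which proves the second. ∎

To approximate moments of order at most $j$, fix $k\ge1$ and set $N=\max\{j,2n\}D^k$. Define a square matrix $\widetilde E$ by $Q_kx^\beta=\sum_\gamma\widetilde E_{\beta\gamma}x^\gamma$ for $|\beta|,|\gamma|\le N$. The *closed system* is
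$$\widetilde y(s+1)=\widetilde E\,\widetilde y(s),\qquad\widetilde y(0)=\big(\mathbb E[x_0^\beta]\big)_{|\beta|\le N}.\tag{4}$$
One step of (4) covers $mk$ steps of (1), and $\widetilde E$ can be computed offline. Write $t=smk+r$ with $0\le r<mk$. For $|\beta|\le j$, the polynomial $P^rx^\beta$ lies in $\mathcal P_N$. Our estimate $\widetilde x_\beta(t)$ is obtained by replacing each of its monomials $x^\gamma$ by $\widetilde y_\gamma(s)$.

### 3.2 Approximation Error Bounds

The error of (4) accumulates slowly. For very large times, we also use the asymptotic periodicity of the system.

**Theorem 6.** *For $|\beta|\le j$, $t=smk+r$ and every initial law on $K$,*
$$\big|\mathbb E[x(t)^\beta]-\widetilde x_\beta(t)\big|\le(1+\delta_k)^s-1.\tag{5}$$
*Moreover, there are integers $C\ge t_0\ge1$, depending only on the system, with the following property. Let $[t]$ be the largest integer at most $\min\{t,Ck^2\}$ that is congruent to $t$ modulo $t_0$. Then, uniformly in the initial law,*
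$$\sup_{t\ge0}\big|\mathbb E[x(t)^\beta]-\widetilde x_\beta([t])\big|\le\exp\Big(-\frac{\alpha\log^2N}{2\log D}+O(\log N)\Big).\tag{6}$$

**Proof.** By induction on $s$, $\widetilde x_\beta(t)=\mathbb E[(Q_k^sP^rx^\beta)(x_0)]$. Expanding $Q_k^s=(P^{mk}-R_k)^s$ and using $\|x^\beta\|\le1$ gives (5).

For (6) we recall the argument of Yosida and Kakutani (1941). By Assumption 2, $P^m$ is compact on $C(K)$. The spectrum of $P$ on the unit circle thus consists of finitely many isolated eigenvalues, which are semisimple because $\|P^t\|=1$.

These eigenvalues are roots of unity. Indeed, let $Ph=\lambda h$ with $|\lambda|=1$ and $|h(x)|=\|h\|=1$. The trajectory from $x$ satisfies $h(x(t))=\lambda^th(x)$ almost surely. If $\lambda$ were not a root of unity, the laws of $x(t)$ would be mutually singular. This is impossible, since for $t\ge m$ they lie in the image of the unit ball under the compact adjoint of $P^m$.

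Hence, for some $t_0$, the operators $P^{t_0i}$ converge geometrically in norm. As $\log(1/\delta_k)=O(k^2)$, a large $C$ gives $\|P^t-P^{[t]}\|\le\delta_k$ on $C(K)$ for all $t$ and $k$. Together with (5), this bounds the error by $O(k\delta_k)$. Substituting $k=\log N/\log D+O(1)$ gives (6). ∎

### 3.3 Tail Probability Approximation

Proposition 5 applies to indicator functions as well. The same initial moments therefore determine every later safety probability to high accuracy.

**Corollary 7.** *For every Borel set $B$ and $t\ge mk$, there is $p\in\mathcal P_{2nD^k}$ such that $|\mathbb P(x(t)\in B)-\mathbb E[p(x_0)]|\le\delta_k$ for every initial law on $K$.*

**Proof.** Take $p=Q_kP^{t-mk}\mathbf 1_B$. ∎

The corollary concerns the information carried by moments. It does not bound the cost of finding $p$.

### 3.4 Computation Time

Time is measured in bit operations. Let $\ell$ be the length of the input that describes the system and the initial law. We call a family of inputs *effective* if:

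1. the matrix of $P:\mathcal P_N\to\mathcal P_{dN}$ and the initial moments of order at most $N$ can be computed to $q$ bits in time $\operatorname{poly}(N,q,\ell)$;
2. rational points $z_\nu$ as in Lemma 4 can be computed in time $\operatorname{poly}(M)$.

The second condition holds when $K$ is a product of rational intervals, unit discs and unit circles.

**Theorem 8.** *Fix $n,d,K,m,\alpha,L$ and $j$. For an effective family satisfying Assumptions 1 and 2, the moments of $x(t)$ of order at most $j$ can be computed deterministically, within $2^{-b}$, in time*
$$2^{O(\sqrt b)}\operatorname{poly}(t,\ell).$$
*For a single fixed system, the time is $2^{O(\sqrt b)}\operatorname{poly}(\log t,\ell)$.*

**Proof.** Choose $k=O(\sqrt{b+\log t})$ with $t\delta_k\le2^{-b-2}$. The error in (5) is then at most $2^{-b-1}$, and $N\le2^{O(\sqrt b)}t^{O(1)}$.

When (3) is applied to $\mathcal P_N$, all intermediate degrees are at most $N^2$. The estimate is thus obtained by $\operatorname{poly}(N,t)$ sums and products of matrices of size $\operatorname{poly}(N)$. It is a polynomial of degree $\operatorname{poly}(N,t)$ in the entries of $P$, of the $J_{D^i}$ and of $\widetilde y(0)$. These entries have magnitude at most $2^{\operatorname{poly}(N,\ell)}$. Rounding them to $\operatorname{poly}(N,t,\ell,b)$ bits and then computing exactly adds an error of at most $2^{-b-1}$.

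For a fixed system, take $k=O(\sqrt b)$ and replace $t$ by $[t]=O(b)$, using (6). ∎

## 4. Examples and Lower Bounds

In this section, we show that the bounds above are essentially optimal. Auxiliary symbols are local to each example.

Two of the examples use 3-CNF formulas with $M$ clauses, in which each clause has three literals and each variable occurs. Counting their satisfying assignments is #P-hard (Valiant, 1979). By the sparsification lemma, ETH implies that their satisfiability cannot be decided in time $2^{o(M)}$ (Impagliazzo et al., 2001). Hardness refers to polynomial-time Turing reductions, with $t$ and $b$ written in unary.

### 4.1 Stochastic Chebyshev Map

Let $T_d$ be the Chebyshev polynomial of degree $d\ge2$, and let $0<\alpha<1$. On $K=[-1,1]$, consider
$$x(t+1)=r(t)\,T_d(x(t))+(1-r(t))\,v(t),\tag{7}$$
where $v(t)$ is uniform on $[-1,1]$, $r(t)$ has density $\alpha(1-r)^{\alpha-1}$ on $[0,1]$, and all these variables are independent.

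Given $r$, the next state is uniform on an interval of length $2(1-r)$. With $\eta=d^2|x-x'|$, the transition densities from $x$ and $x'$ therefore differ in $L^1$ by at most $\mathbb E[\min\{2,\eta/(1-r)\}]=O(\eta^\alpha)$. So Assumption 2 holds with $m=1$ and $D=d$.

**Proposition 9.** *For system (7) and $t=\lfloor\log_dN\rfloor+1$, every estimate of $\mathbb E[x(t)]$ that uses only the initial moments of order at most $N$ has error at least*
$$\exp\Big(-\frac{\alpha\log^2N}{2\log d}-O(\log N)\Big)$$
*for some initial law.*

**Proof.** Since $T_M\circ T_d=T_{Md}$, induction gives $P^tx=c_tT_{d^t}$ plus terms of lower degree, where $c_t=\prod_{s<t}\mathbb E[r^{d^s}]$. The event $1-r\le1/(2M)$ shows that $\mathbb E[r^M]\ge M^{-\alpha}/4$. Hence $c_t\ge4^{-t}d^{-\alpha t(t-1)/2}$.

Consider the two initial densities $(1\pm T_{d^t}(x))/(\pi\sqrt{1-x^2})$. By orthogonality, they share all moments of order below $d^t$, and $d^t>N$. Their means at time $t$ differ by $c_t$, so the estimate errs by at least $c_t/2$ for one of them. ∎

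This matches (6), including the constant, and it also applies to nonlinear closures.

### 4.2 Stochastic Logistic Map

We now allow arbitrary algorithms. Consider
$$x(t+1)=r(t)\,q(x(t)),\qquad q(x)=x(1-x),\tag{8}$$
with independent growth rates of common density $\varrho$. Let $\mathcal L$ be the class of step densities on $[3,7/2]$ with rational breakpoints and values, and with total variation on $\mathbb R$ at most $6$.

The interval $K=[1/4,7/8]$ is invariant, and $q\ge7/64$ on it. The density of $rq$ is $\varrho(y/q)/q$, whose derivative in $q$ is a measure of mass at most $22/q$. Thus Assumption 2 holds with $m=\alpha=1$ and the same $L$ for all of $\mathcal L$. With rational initial states the family is effective, so Theorem 8 applies.

**A robust threshold.** Let $r_*=1+\sqrt5$ and $f=r_*q$. The map $f$ has a fixed point $p=1-1/r_*$ with multiplier $-\lambda$, where $\lambda=\sqrt5-1\approx1.236$. It also has the two-cycle $z_-=1/2$, $z_+=r_*/4$, with $z_-<p<z_+$ and $f'(z_-)=0$. For $\xi(s)=x(s)-p$,
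$$\xi(s+1)=-\lambda\xi(s)-r_*\xi(s)^2+(r(s)-r_*)\,q(x(s)).\tag{9}$$

**Lemma 10.** *There is $C$ such that the following holds for all small $\varepsilon>0$. Suppose $|r(s)-r_*|\le\varepsilon$ for all $s$, and $100\varepsilon\le|\xi(0)|\le0.01$. Let $z\in\{z_-,z_+\}$ lie on the same side of $p$ as $x(0)$. Then $|x(s)-f^s(z)|\le C\varepsilon$ for $s\ge C\log(1/\varepsilon)$.*

**Proof.** While $100\varepsilon\le|\xi|\le0.01$, equation (9) multiplies $\xi$ by a factor in $[-1.28,-1.19]$. After $O(\log(1/\varepsilon))$ steps, we thus have $0.01\le|\xi|\le0.013$.

The map $f^2$ is increasing on $[z_-,z_+]$. Its only fixed points there are $z_\pm$ and the repelling point $p$. Unperturbed orbits from the compact set just reached therefore converge uniformly to the cycle, changing sides at each step. For small $\varepsilon$, the perturbed orbit enters any prescribed neighborhood of the cycle in a bounded number of steps, with the same phase. In a small enough neighborhood, two steps replace the distance $u$ to the cycle by at most $u/2+O(\varepsilon)$. ∎

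**Encoding a counting problem.** Given integers $A_0,\dots,A_{a-1},A\in[0,4^a]$, let $Z$ be the number of $\gamma\in\{0,1\}^a$ with $\sum_j\gamma_jA_j=A$. The textbook reduction (Cormen et al., 2009, Section 34.5.5) turns a formula into such an instance with $a=O(M)$. It uses one decimal digit and two numbers for each variable and each clause. The slack values $1,2$ and the clause target $4$ make the slack unique, so $Z$ counts the satisfying assignments.

Since the growth rates are identically distributed, we must force the items to arrive in order. Take the $2a+1$ symbols $(j,\gamma)$ with $0\le j<a$, $\gamma\in\{0,1\}$, together with $(a,0)$. Put $\theta=5^{-a}/200$ and
$$g(j,\gamma)=(-1)^j\big[5(\lambda^a-\lambda^j)+\theta\gamma\lambda^jA_j\big],\qquad g(a,0)=0 .$$
Then $|g|\le5\lambda^a$. For a word $\omega=((j_s,\gamma_s))_{s<T}$ with $T\ge a$, let
$$\Sigma(\omega)=\sum_{s<T}(-\lambda)^{-s}g(j_s,\gamma_s).$$
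Write $\bar s=\min\{s,a\}$. Call $\omega$ *balanced* if $\sum_sj_s=\sum_s\bar s$, and *ordered* if $j_s=\bar s$ for all $s$. An ordered word has
$$\Sigma(\omega)=\Sigma_0+\theta\sum_{s<a}\gamma_sA_s,\qquad\Sigma_0=\sum_{s<a}5(\lambda^{a-s}-1).$$

For the other words, consider $\psi_s(j)=5(\lambda^a-\lambda^j)\lambda^{-s}+j$. Its increment $\psi_s(j+1)-\psi_s(j)=1-5(\lambda-1)\lambda^{j-s}$ is above $0.04$ for $j<s$ and below $-0.04$ for $j\ge s$. So $\psi_s$ is maximal on $\{0,\dots,a\}$ at $\bar s$, with margin $0.04$. The terms containing $\theta$ contribute at most $\frac1{200}\sum_s\lambda^{-s}<0.03$ to $\Sigma$. Hence a balanced word that is not ordered satisfies
$$\Sigma(\omega)\le\sum_s\big(\psi_s(j_s)-j_s\big)+0.03\le\Sigma_0-0.01 .$$
Define the thresholds $\Sigma_\pm=\Sigma_0+\theta(A\pm\frac12)$. We have shown:

> (∗) Every balanced word has $|\Sigma(\omega)-\Sigma_\pm|\ge\theta/2$. Exactly $Z$ balanced words have $\Sigma_-<\Sigma(\omega)<\Sigma_+$.

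**Theorem 11.** *Given $\varrho\in\mathcal L$, a rational $x_0\in K$, $t$ and $b$, computing $\mathbb E[x(t)]$ for (8) within $2^{-b}$ is #P-hard. Under ETH, it cannot be done in time $2^{o(\sqrt b)}\operatorname{poly}(t,\ell)$.*

**Proof.** We may assume that $a$ is large. Let $\rho=2^{-ca}$, with an integer constant $c$ chosen below, and put $h=\rho^2$, $q_*=q(p)$ and $\varepsilon=6\lambda^a\rho$. For each symbol choose a dyadic interval $I_{j,\gamma}$ of length $h$ whose points lie within $2h$ of $r_*+\rho g(j,\gamma)$. These points lie within $\varepsilon$ of $r_*$. Choose dyadic initial states $x^\pm(0)$ within $h$ of $p+\rho q_*\Sigma_\pm/\lambda$.

*Step 1: one word.* Fix a balanced word $\omega$ and any rates $r(s)\in I_{j_s,\gamma_s}$. Choose an odd $t_1=O(a)$, independent of $c$, such that
$$\lambda^{t_1-1}q_*\theta/4\ge600\lambda^a .$$
The sum $\Sigma'$ of the first $t_1$ terms of $\Sigma(\omega)$ then differs from $\Sigma(\omega)$ by at most $\theta/8$.

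Since $|\xi(s+1)|\le4|\xi(s)|+\varepsilon$, we have $|\xi^\pm(s)|\le\rho\,2^{O(a)}$ for $s\le t_1$. Solving the linear part of (9) gives
$$\xi^\pm(t_1)=\lambda^{t_1-1}\rho\,q_*(\Sigma'-\Sigma_\pm)+O\big(\rho^2\,2^{O(a)}\big),$$
with constants independent of $c$. Take $c$ so large that the last term is at most $\lambda^{t_1-1}\rho q_*\theta/8$, that $|\xi^\pm(t_1)|\le0.01$, and that $\varepsilon\le4^{-a}$. By (∗), $|\xi^\pm(t_1)|\ge100\varepsilon$, and $\xi^\pm(t_1)$ has the sign of $\Sigma(\omega)-\Sigma_\pm$.

By Lemma 10, both trajectories stay within $C\varepsilon$ of the cycle from a time $t_2=O(a)$ on, where $t_2$ does not depend on the word. We fix the length $T$ to be the odd number in $\{t_2+2a,\ t_2+2a+1\}$.

If $\Sigma_-<\Sigma(\omega)<\Sigma_+$, the two phases are opposite and
$$x^-(T)-x^+(T)=z_+-z_-+O(\varepsilon).$$
Otherwise the phases agree. Each step multiplies the distance between the trajectories by $r|1-x^--x^+|$. This factor is at most $4$, and at every other step after $t_2$ it is at most $8C\varepsilon$. In this case, $|x^-(T)-x^+(T)|\le(32C\varepsilon)^a\le2^{-a^2}$.

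*Step 2: all words.* Let $\mathbb E_\omega$ denote expectation for independent rates uniform on the intervals of $\omega$. There are $2^{O(a\log a)}$ words, and $Z\le2^a$. Therefore
$$\sum_{\omega\text{ balanced}}\mathbb E_\omega[x^-(T)-x^+(T)]=(z_+-z_-)Z+o(1).\tag{10}$$

*Step 3: identically distributed rates.* For rational $\eta,\zeta\in[0,1]$, define
$$\varrho_{\eta,\zeta}=\frac1W\Big(2\cdot\mathbf 1_{[3,7/2]}+\frac{\eta}{2a+1}\sum_{(j,\gamma)}\zeta^j\,\mathbf 1_{I_{j,\gamma}}\Big),$$
where $W\in[1,2]$ is the normalizing constant. This density belongs to $\mathcal L$. By independence, $W^T\,\mathbb E[x^-(T)-x^+(T)]$ is a polynomial of degree at most $T$ in $\eta$ and $aT$ in $\zeta$. Its coefficient of $\eta^T\zeta^{\sum_s\bar s}$ is $(h/(2a+1))^T$ times the left side of (10).

The Lagrange polynomials for the nodes $0,1/k,\dots,1$ have coefficients bounded by $(4e)^k$. Interpolation on an equally spaced grid thus recovers this coefficient, and amplifies errors by $2^{O(aT)}$. Since $T$ and $\log(1/h)$ are $O(a)$, polynomially many means with $b=O(a^2)$ determine $Z$. All inputs have polynomial length and $\sqrt b=O(M)$, which proves both claims. ∎

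### 4.3 A Fixed System with Uniform Noise

The densities above have exponentially narrow steps. We now show that hardness persists when the noise is plain uniform noise and the system is fixed once and for all. Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=\exp(2\pi i\theta)$.

**A linear register machine.** Consider two queues of bits, numbered $0$ and $1$, and the following 14 instructions.

- *Guess:* write an arbitrary bit to queue 1.
- *Copy:* read a bit from queue 1 and write it to both queues.
- *Drop:* read a bit from queue 1.
- *Transfer* $(i,k)\in\{(0,0),(0,1),(1,0)\}$: read a bit from queue $i$ and write it to queue $k$.
- *Clause* $c\in\{0,1\}^3$: read from queue 0 three bits that do not form the pattern $c$.

Number the instructions $\iota=0,\dots,13$. A *move* is an instruction together with values for its bits, and $\mathcal M$ is the finite set of moves.

Moves act on registers $v=(u,X,X_*,W_0,W_1,V_0,V_1)\in\mathbb T^7$. Every move sets $X\leftarrow16X+\iota u$. Writing $\gamma$ to queue $i$ sets $W_i\leftarrow2W_i+\gamma u$, and reading $\gamma$ sets $V_i\leftarrow2V_i+\gamma u$. A move $\mu$ is therefore an integer matrix $A_\mu$. Let
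$$Hv=(X-X_*,\ W_0-V_0,\ W_1-V_1).$$

**Lemma 12.** *From a formula with $M\ge2$ clauses, one can compute in polynomial time $a=O(M\log M)$ and $v_0\in(16^{-a}\mathbb Z/\mathbb Z)^7$ such that its number $Z$ of satisfying assignments equals the number of $\mu\in\mathcal M^a$ with $HA_{\mu_{a-1}}\cdots A_{\mu_0}v_0=0$.*

**Proof.** We write a program with three parts. First, for each variable, it executes Guess, one Copy per occurrence, and Drop. Queue 0 then holds $3M$ bits.

Second, it sorts these bits by the positions of their literals in the formula, using radix sort from the least significant digit. A pass transfers each bit of queue 0 to queue 0 or queue 1, according to one binary digit of its position. It then empties queue 1 into queue 0. The $\lceil\log_2 3M\rceil$ passes do not depend on the guessed values.

Third, it executes one Clause instruction per clause, forbidding the falsifying pattern. The program has length $a=O(M\log M)$, never reads an empty queue, and ends with both queues empty.

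In $v_0$, let $u=16^{-a}$, let $X_*$ be $u$ times the base-16 code of the program, and let the other registers be zero. After $a$ moves, each register is $u$ times an integer in $[0,16^a)$. Thus $Hv=0$ exactly when the instructions spell the program and, for each queue, the string read equals the string written. Such sequences of moves are the valid executions of the program, and there is one for each satisfying assignment. ∎

**The system.** The state consists of nine angles $\sigma=(v,\chi_1,\chi_2)\in\mathbb T^9$, one more angle $\kappa$, and four complex numbers $y_1,\dots,y_4$ in the closed unit disc. Let
$$\tau(v)=\prod_{i=1}^3\cos^2\big(\pi(Hv)_i\big).$$
At each step, a die selects one of three types with probability $1/3$ each. For the first type, it also selects $\mu\in\mathcal M$ uniformly.

| Type | New $v$ | New $(y_1,y_2,y_3)$ |
|---|---|---|
| move $\mu$ | $A_\mu v$ | $\frac14\,(e(\chi_1)y_1,\ 0,\ 0)$ |
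| test | $2v$ | $\frac14\,(0,\ e(\chi_2)\tau(v)(y_1+y_2),\ 0)$ |
| wait | $v$ | $\frac14\,(0,\ 0,\ y_2+y_3)$ |

In all cases $\chi_1,\chi_2$ are kept, $\kappa$ becomes $5\kappa$, and $y_4$ becomes $\frac14e(\kappa)y_3$. All updates use the old state.

Noise is then added. For independent $w_0,\dots,w_9$ uniform on $[-1,1]$, we add $w_i$ to $\sigma_i$ for $1\le i\le9$, and $(w_0+\dots+w_9)/4$ to $\kappa$. We also add independent variables, uniform on $[-\frac14,\frac14]$, to the real and imaginary parts of each $y_i$.

Representing each angle by its cosine and sine gives a system of the form (1) with $n=28$. The product $K$ of ten circles and four discs is invariant, since $\frac12+\frac{\sqrt2}4<1$. In angle and disc coordinates the noise is uniform on a full-dimensional parallelepiped, so Assumption 2 holds with $m=\alpha=1$. The moments of the coefficients are elementary integrals, so the system is effective for rational initial states.

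**Theorem 13.** *For this fixed system, given a rational $x_0\in K$, $t$ and $b$, computing $\mathbb E[x(t)]$ within $2^{-b}$ is #P-hard. Under ETH, it cannot be done in time $2^{o(\sqrt b/\log b)}\operatorname{poly}(t,\ell)$.*

**Proof.** Take $a$ and $v_0$ from Lemma 12, and let $T=ca$ for a large integer constant $c$. Start from $v=v_0$, $\kappa=0$, $y=(1,0,0,0)$ and arbitrary $\chi=(\chi_1,\chi_2)$. Define
$$G(\chi)=4\,\mathbb E[y_4(T+1)]=\mathbb E[e(\kappa(T))\,y_3(T)].$$

*Step 1: selecting a schedule.* The $y_i$ evolve linearly. Their additive noise is centered and independent of the dice and the angles, so it does not contribute to $G$. By the table, the only die sequences that contribute consist of $a'\ge0$ moves, then $l\ge1$ tests, then at least one wait. Hence
$$G(\chi)=12^{-T}\sum_{a'+l<T}e(a'\chi_1+l\chi_2)\,|\mathcal M|^{-a'}\sum_{\mu\in\mathcal M^{a'}}G_{\mu,l},$$
where, conditionally on this die sequence and with $\chi(0)=0$,
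$$G_{\mu,l}=\mathbb E\Big[e(\kappa(T))\prod_{s<a'}e(\chi_1(s))\prod_{a'\le s<a'+l}e(\chi_2(s))\,\tau(v(s))\Big].$$
A discrete Fourier transform over $\chi\in(T^{-1}\mathbb Z/\mathbb Z)^2$ isolates the term with $(a',l)=(a,4a)$:
$$\widehat G=12^{-T}|\mathcal M|^{-a}\sum_{\mu\in\mathcal M^a}G_{\mu,4a}.$$

*Step 2: the value without noise.* If all $w_i$ vanish, the integrand of $G_{\mu,4a}$ is $\prod_{s<4a}\tau(2^sv(a))$. Every nonzero element of $2^{-4a}\mathbb Z/\mathbb Z$ becomes $1/2$ after fewer than $4a$ doublings. The product is therefore $1$ if $Hv(a)=0$, and $0$ otherwise. These values sum to $Z$.

*Step 3: the effect of the noise.* The Fourier coefficients of $\tau$ are nonnegative and sum to one. So $G_{\mu,4a}$ is a convex combination of terms
$$\mathbb E\Big[e\Big(\kappa(T)+\sum_{s<5a}j_s\cdot\sigma(s)\Big)\Big],\qquad j_s\in\{-1,0,1\}^9 .$$
The angle dynamics are linear. The noise that enters the state at time $s\in\{1,\dots,T\}$ appears in the phase as
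$$\frac{\Lambda_s}{4}w_0+\sum_{i=1}^9\Big(\frac{\Lambda_s}{4}+k_{s,i}\Big)w_i,\qquad\Lambda_s=5^{T-s}.$$
Here $k_s=0$ for $s\ge5a$. For $s<5a$, we have $k_s=j_s+B_s^\top k_{s+1}$, where $B_s$ is the integer matrix that acts on $\sigma$ at step $s$. Thus the $k_{s,i}$ are integers with $|k_{s,i}|\le C^a$, for an absolute constant $C$.

Every coefficient $\lambda$ of a noise variable lies in $\frac14+\mathbb Z$, so
$$\mathbb E[e(\lambda w)]=\frac{\sin2\pi\lambda}{2\pi\lambda}=\frac1{2\pi\lambda}.$$
Each term therefore equals its noise-free value, which has modulus one, multiplied by
$$\Gamma\prod_{s=1}^{5a-1}\prod_{i=1}^9\Big(1+\frac{4k_{s,i}}{\Lambda_s}\Big)^{-1},\qquad\Gamma=\prod_{s=1}^T\Big(\frac{2}{\pi\Lambda_s}\Big)^{10}.$$
For $s<5a$ we have $\Lambda_s\ge5^{(c-5)a}$. If $c$ is large, the double product is thus within $\frac18|\mathcal M|^{-a}$ of one. With Step 2, this gives
$$\big|\,12^T|\mathcal M|^a\,\Gamma^{-1}\widehat G-Z\,\big|\le\tfrac18 .$$

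The factor $12^T|\mathcal M|^a\Gamma^{-1}$ is explicit and of size $2^{O(T^2)}$. Hence $T^2$ means with $b=\Theta(M^2\log^2M)$ determine $Z$. By Assumption 2, replacing an initial state by a rational point of $K$ within $2^{-b}/L$ changes each coordinate of the mean by at most $2^{-b}$. Finally, $\sqrt b/\log b=\Theta(M)$, which proves both claims. ∎

Because the system is fixed, no offline precomputation of polynomial size makes the online time polynomial, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The example also shows that smoothing is needed in Theorem 8. Remove the uniform noise and keep the die. Steps 1 and 2 then give $\widehat G=12^{-T}|\mathcal M|^{-a}Z$, and the mean is $2^{O(T)}$-Lipschitz in the initial state. So $b=O(M\log M)$ bits suffice, and ETH excludes time $2^{o(b/\log b)}\operatorname{poly}(t,\ell)$.

## 5. Conclusion

We have studied moment propagation for stochastic polynomial systems of fixed dimension and degree, with a compact invariant set and smoothing noise. For effective data, a multilevel closure of the Carleman linearization computes $b$ bits in time $2^{O(\sqrt b)}$, up to polynomial factors. Its order of convergence is optimal in the worst case among methods based on initial moments. Under ETH, its exponent is optimal among all algorithms, already for the stochastic logistic map.

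The results are asymptotic, and we have not optimized the constants for low accuracy. They do not cover the two numerical settings of Pruekprasert et al. (2020). Their logistic map has growth rates below one, so its noise degenerates at the extinction state, and their vehicle model has an unbounded state space. Natural next problems are to treat such systems, to bound the cost of computing safety probabilities, and to decide whether a fixed scalar system with uniform noise can be hard.

## References

Bogachev, V.I., Kosov, E.D., and Zelenov, G.I. (2018). Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality. *Trans. Amer. Math. Soc.*, 370, 4401–4432.

Boreale, M. and Collodi, L. (2026). New convergence results for Carleman linearization. arXiv:2606.24473.

Braverman, M., Grigo, A., and Rojas, C. (2012). Noise vs computational intractability in dynamics. In *Proc. ITCS*. arXiv:1201.0488.

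Braverman, M., Rojas, C., and Schneider, J. (2015). Tight space-noise tradeoffs in computing the ergodic measure. arXiv:1508.05372.

Brudnyi, Yu.A. and Ganzburg, M.I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7, 345–356.

Cormen, T.H., Leiserson, C.E., Rivest, R.L., and Stein, C. (2009). *Introduction to Algorithms*, 3rd edition. MIT Press.

Dyer, M.E. and Frieze, A.M. (1988). On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.*, 17, 967–974.

Forets, M. and Pouly, A. (2017). Explicit error bounds for Carleman linearization. arXiv:1711.02552.

Galatolo, S., Lopez Vereau, C., Marangio, L., and Nisoli, I. (2025). Efficient computation of stationary measures and the Lyapunov landscape for families random dynamical systems with smooth additive noise. arXiv:2508.03895.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 512–530.

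Jessen, B. and Wintner, A. (1935). Distribution functions and the Riemann zeta function. *Trans. Amer. Math. Soc.*, 38, 48–88.

Kato, T. and McLeod, J.B. (1971). The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$. *Bull. Amer. Math. Soc.*, 77, 891–937.

Moosbrugger, M., Stankovič, M., Bartocci, E., and Kovács, L. (2022). This is the moment for probabilistic loops. arXiv:2204.07185.

Paterson, M.S. (1970). Unsolvability in $3\times3$ matrices. *Stud. Appl. Math.*, 49, 105–107.

Pruekprasert, S., Takisaka, T., Eberhart, C., Cetinkaya, A., and Dubut, J. (2020). Moment propagation of discrete-time stochastic polynomial systems using truncated Carleman linearization. In *Proc. IFAC World Congr.* arXiv:1911.12683.

Pruekprasert, S., Dubut, J., Takisaka, T., Eberhart, C., and Cetinkaya, A. (2024). Moment propagation of polynomial systems through Carleman linearization for probabilistic safety analysis. *Automatica*, 160. arXiv:2201.08648.

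Valiant, L.G. (1979). The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 8, 410–421.

Yosida, K. and Kakutani, S. (1941). Operator-theoretical treatment of Markoff's process and mean ergodic theorem. *Ann. of Math.*, 42, 188–228.
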